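# PROVABLE WEAK-TO-STRONG GENERALIZATION FOR ANALYTIC NETWORKS THAT CAN LEARN THE GROUND TRUTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A student trained on the labels of a weak teacher can become more accurate than that teacher. For underspecified teachers and overspecified students, this has been explained in random feature models, where the student's dynamics are linear.

We prove it for real-analytic students trained by gradient flow on the squared loss. These include deep networks and transformers with analytic components, bounded inputs and all layers trained. We assume that the same run would converge to the ground truth if it were given true labels, but we need no convexity or rank condition. The student's error is at most a student-dependent constant times the squared correlation between the teacher's residual and a compact set of the student's parameter derivatives. For a fixed student, the performance gap recovered therefore tends to one along every nested sequence of least-squares teachers whose errors are positive and tend to zero. This fails if analyticity is weakened to infinite differentiability. For ReLU random feature teachers on a sphere of fixed dimension, even targets, and students that are smooth in the input, the student squares the teacher's error. No Gaussian universality is assumed. Finally, for a family of two-layer students with decaying weight decay and a finite ground-truth network, we remove the convergence assumption and obtain constants independent of the student's width.

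## 1 INTRODUCTION

Supervising a model that is more capable than its supervisor is a central difficulty in alignment. Burns et al. (2023) found that a strong model fine-tuned on a weak model's labels often outperforms the weak model, and called this *weak-to-strong generalization*.

The paper *Provable Weak-to-Strong Generalization via Overspecified Students and Underspecified Teachers* (henceforth OSUT) traces the effect to an asymmetry. The student could recover the ground truth from true labels, and the teacher cannot. In random feature models the teacher's errors then lie in low-variance directions, which an early-stopped student does not learn. Three observations suggest that this is part of a more general phenomenon.

- (**O1**) Burns et al. fine-tune entire transformers, and the MNIST experiments of OSUT train both layers. The theory of OSUT trains only a linear output layer.
- (**O2**) Section 5.3 of OSUT observes the improvement with a finite training set, where it survives long training. Its analysis is left open there.
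- (**O3**) The spectral conditions of OSUT are sufficient conditions for particular spectra, and its ReLU results assume Gaussian universality.

We therefore ask whether the asymmetry is enough by itself. *If a network can learn a task from true labels, can it remove almost all of an underspecified teacher's error?* The obstacle is that overspecified networks are singular. Redundant neurons make the set of exact solutions non-smooth, and the loss can grow away from it at a high order, so linearization does not apply. Our contributions are as follows.

- We bound the learning curve of every analytic student whose gradient flow on true labels converges to the ground truth (Theorem 4.1). The bound holds for every teacher, and its exponent does not depend on the singularities of the student. For bounded networks it extends to offline data (Theorem 4.2).
- We give a spectral condition on a sequence of teachers with bounded errors that is necessary and sufficient for all such students to recover the whole performance gap (Theorem 4.3). Nested least-squares teachers with positive, vanishing errors always satisfy it (Theorem 4.4). Smooth non-analytic students can fail (Proposition 4.7).
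- For ReLU teachers on the sphere, even targets, and such students that are also smooth in the input, we prove a quadratic law without Gaussian universality (Theorem 4.5). For isotropic Gaussian features, rescaled labels from a teacher near chance level suffice (Theorem 4.6).
- We prove the error bound from random initialization, uniformly in the width, for two-layer students trained by conic gradient flow with decaying weight decay. The activation is smooth and nondegenerate, and the ground truth is a finite network (Theorem 4.8).

In the first three items the student is fixed while the teacher varies. The student is stronger in that it can learn the target exactly, but it need not have more parameters. The last item covers students that are arbitrarily wider than their teachers and able to copy them.

## 2 RELATED WORK

**Theory of Weak to Strong Generalization.** Besides OSUT, the closest work is Medvedev et al. (2025), who study early-stopped random feature students. Up to logarithms, they prove a quadratic improvement for linear networks. For ReLU networks they obtain the exponent 1.49 under Gaussian universality. They also show that shrinkage-optimal students cannot exceed the exponent 2. Oliveira & Paquette (2026) obtain the exponent 2 for ReLU features and pure harmonic targets in growing dimension, assuming universality and deterministic equivalence. Wu et al. (2026) derive scaling laws for random feature ridge regression. Charikar et al. (2024) treat convex student classes, and Xue et al. (2025) relate the inherited error to a projection onto a fixed student representation.

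Students that learn features have been analyzed for specific shallow architectures and data models (Moniri & Hassani, 2025; Oh et al., 2025; Awano & Suzuki, 2026). To our knowledge, no earlier result shows that the whole gap is recovered by gradient training of general deep networks.

**Singular Models.** The factorization of a residual after resolution of singularities is the basic device of singular learning theory (Watanabe, 2009). Bounding the length of a trajectory by a gradient inequality goes back to Łojasiewicz (1963). Sontag (2021) studies gradient flows under additive disturbances. Our new step is a gradient inequality that is uniform over perturbations of the *labels* (Lemma 4.11).

**Approximation and Sparse Optimization.** A least-squares residual is nearly orthogonal to every function that the teacher approximates well. This is the Aubin–Nitsche argument of numerical analysis, and it also underlies Medvedev et al. (2025). Our ReLU estimates use a sampling inequality of Krieg & Sonnleitner (2022) and the classical method of fooling functions. For wide students we use the conic flow and the entropy argument of Chizat (2022), the dual certificates of Candès & Fernandez-Granda (2014), and the decreasing weight decay that Zhou & Ge (2024) analyze for true labels.

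## 3 PROBLEM SETUP AND PRELIMINARIES

**Notations.** Let $\mathcal D$ be the input distribution. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal D)$, assumed separable. A subscript $\nu$ indicates another measure, and $|\cdot|$ is the Euclidean norm. Constants $C,c>0$ may change between lines. They may depend on $\mathcal D$, the ground truth $f^*$ and the student, but never on the teacher, the time or the sample size.

### 3.1 BACKGROUND AND PROBLEM SETUP

**Teacher Model.** A teacher is any function $f_{\mathsf{TE}}\in L^2(\mathcal D)$. Its residual is $r=f_{\mathsf{TE}}-f^*$ and its error is $\mathcal E_{\mathsf{TE}}=\|r\|^2$. A *least-squares teacher* is $f_{\mathsf{TE}}=Pf^*$, where $P$ is the orthogonal projection onto the span $\mathcal V$ of its $M_{\mathsf{TE}}$ features. The teachers of OSUT have this form.

**Student Model and Learning Dynamics.** A student is a family $(f_\theta)_{\theta\in\mathbb R^p}$ with an initialization $\theta_0$. It is trained by

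$$\dot\theta=-\nabla_\theta\,\tfrac12\|f_\theta-f_{\mathsf{TE}}\|_\nu^2,\qquad \theta(0)=\theta_0. \tag{1}$$

Here $\nu=\mathcal D$, except in Theorem 4.2. The student's error is $\mathcal E_{\mathsf{ST}}(t)=\|f_{\theta(t)}-f^*\|^2$. The *clean flow* is (1) with $f_{\mathsf{TE}}=f^*$ and $\nu=\mathcal D$. We make two assumptions.

- (**A1**) *Analytic.* The map $\theta\mapsto f_\theta$ is locally given by power series that converge absolutely in $L^2(\mathcal D)$.
- (**A2**) *Overspecified.* The clean flow converges to some $\theta^*$ with $f_{\theta^*}=f^*$.

For offline data we use (**A1′**), which is (A1) with $L^2(\mathcal D)$ replaced by the bounded measurable functions under the supremum norm.

By Cauchy's estimates, (A1′) holds when $f_\theta(x)$ is jointly real-analytic and the inputs are bounded. This covers any composition of affine maps, tanh, GELU, softplus, softmax attention, and layer normalization with a positive stabilizer. Assumption (A1) also covers linear output layers on finitely many fixed features in $L^2(\mathcal D)$. It excludes ReLU networks with trained hidden layers. By Łojasiewicz's classical argument, (A2) holds for all $\theta_0$ in a neighborhood of the exact solutions.

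**Stopping Rule.** Fix a closed ball $B$ whose interior contains the clean trajectory and $\theta^*$. We regard $B$ as part of the student, and let $B^+$ be the concentric closed ball with radius larger by one. Training stops at the first time $\tau$ at which $\theta(t)$ reaches $\partial B$. Any sufficiently large ball works, and the rule is the same for all teachers. We put $\mathcal E_{\mathsf{ST}}=\mathcal E_{\mathsf{ST}}(\tau)$, understood as a limit superior if $\tau=\infty$.

**Performance Measure.** By (A2) the student's ceiling error is zero. The performance gap recovered is thus $\mathrm{PGR}=1-\mathcal E_{\mathsf{ST}}/\mathcal E_{\mathsf{TE}}$.

## 4 THEORETICAL CHARACTERIZATION OF WEAK TO STRONG GENERALIZATION

Section 4.1 treats arbitrary teachers, Section 4.2 least-squares teachers, and Section 4.3 students of arbitrary width. Section 4.4 explains the main argument. Complete proofs are in Appendices A–C.

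### 4.1 ANALYTIC STUDENTS AND ARBITRARY TEACHERS

**Theorem 4.1** (Student MSE). *Assume (A1) and (A2). There are an integer $k_0$ and constants $C,c>0$ and $b>1$ with the following property. Let*

$$\mathcal G=\{\partial_\theta^\alpha f_\theta:\ 1\le|\alpha|\le k_0,\ \theta\in B^+\},\qquad \delta=\sup_{g\in\mathcal G}|\langle g,r\rangle|. \tag{2}$$

*For every teacher, $\tau\ge c\,\delta^{-2}$ and*

$$\mathcal E_{\mathsf{ST}}(t)\le C\big((1+t)^{-b}+\delta^2\big)\qquad\text{for }0\le t\le\tau. \tag{3}$$

*In particular, $\mathcal E_{\mathsf{ST}}\le C\delta^2$.*

**Remark 1:** The teacher's error does not appear in (3). Only its correlation with the compact set $\mathcal G$ matters, and this set plays the role of the high-variance directions in OSUT. The stopping time need not be tuned finely, since every time between $\delta^{-2/b}$ and $\tau$ gives error $O(\delta^2)$.

**Theorem 4.2** (Offline data). *Assume (A1′) and (A2), and fix a teacher. Let $\nu$ be the empirical measure of $n$ independent inputs from $\mathcal D$. There is an event $\mathcal A$ of probability at least $1-C\exp(-cn)$ such that*

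$$\mathbb E\big[\mathcal E_{\mathsf{ST}}\mathbf 1_{\mathcal A}\big]\le C\big(\delta^2+\mathcal E_{\mathsf{TE}}/n\big).$$

**Theorem 4.3** (Necessary and sufficient spectral condition). *Fix $f^*$ and any orthonormal basis $(\phi_i)$ of $L^2(\mathcal D)$. Consider teachers with residuals $r_M\ne0$ and $\sup_M\|r_M\|<\infty$. If*

$$\frac{\langle r_M,\phi_i\rangle^2}{\|r_M\|^2}\longrightarrow0\quad\text{for every }i, \tag{4}$$

*then $\mathrm{PGR}\to1$ for every student satisfying (A1) and (A2). If (4) fails, there is such a student for which $\inf_t\mathcal E_{\mathsf{ST}}(t)/\mathcal E_{\mathsf{TE}}$ does not tend to zero.*

**Remark 2:** In the eigenbasis of a feature covariance, (4) says that the teacher's error moves into ever lower-variance directions. The mechanism proposed in OSUT is thus exactly the condition under which all overspecified analytic students succeed. Under (A1′), Theorem 4.2 shows that (4) also gives $\mathrm{PGR}\to1$ in probability with offline data, however slowly $n\to\infty$.

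### 4.2 UNDERSPECIFIED LEAST-SQUARES TEACHERS

In Theorems 4.4–4.6 the student is fixed and satisfies (A1) and (A2).

**Theorem 4.4** (Arbitrary features).

*(a) Consider least-squares teachers with feature spaces $\mathcal V_1\subset\mathcal V_2\subset\cdots$ whose errors are positive and tend to zero. Then (4) holds, and hence $\mathrm{PGR}\to1$.*

*(b) For any least-squares teacher, let $\bar{\mathcal E}=\sup_{\theta\in B^+}\|f_\theta-Pf_\theta\|^2$ be its worst error on the targets that the student expresses in $B^+$. For each $\epsilon\in(0,1)$ we have $\mathcal E_{\mathsf{ST}}\le C_\epsilon\,\mathcal E_{\mathsf{TE}}\,\bar{\mathcal E}^{\,1-\epsilon}$.*

**Remark 3:** The features may be random, deterministic, or chosen using $f^*$. They need not have any relation to the student's architecture.

**Theorem 4.5** (Quadratic law for ReLU teachers). *Fix $d\ge2$ and let $\mathcal D$ be uniform on $\mathbb S^{d-1}$. Suppose that $f_\theta(x)$ is jointly $C^\infty$, and that $f^*$ is a nonzero even function plus a linear function. Let the least-squares teacher have features $\max(u_j^\top x,0)$, with $u_1,\dots,u_{M_{\mathsf{TE}}}$ independent and uniform on $\mathbb S^{d-1}$. Then $\mathcal E_{\mathsf{TE}}>0$, and for all $M_{\mathsf{TE}}\ge1$,*

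$$\mathbb E\Big[\frac{\mathcal E_{\mathsf{ST}}}{\mathcal E_{\mathsf{TE}}}\Big]\le C\,M_{\mathsf{TE}}^{-\frac{d+2}{d-1}},\qquad \mathbb E\Big[\frac{\mathcal E_{\mathsf{ST}}}{\mathcal E_{\mathsf{TE}}^2}\Big]\le C. \tag{5}$$

*If the student has a trainable linear output layer, every stationary point of (1) has error at least $\mathcal E_{\mathsf{TE}}^2/(4\|f^*\|^2)$.*

**Remark 4:** The last statement is a form of the quadratic limit of Medvedev et al. (2025). It shows that the exponent 2 in (5) is optimal.

OSUT is motivated by teachers whose error stays large. The next result covers its Gaussian features with a flat spectrum.

**Theorem 4.6** (Teachers near chance level). *Let $\|f^*\|=1$, and let $\mathcal U\subset L^2(\mathcal D)$ be any subspace of finite dimension $M^*$ that contains $f^*$. Let the least-squares teacher have $M_{\mathsf{TE}}<M^*$ features, drawn independently from the standard Gaussian law on $\mathcal U$. Put $L=M_{\mathsf{TE}}/M^*$. Then $\mathbb E\,\mathcal E_{\mathsf{TE}}=1-L$, while the student trained on the labels $f_{\mathsf{TE}}/L$ satisfies $\mathbb E\,\mathcal E_{\mathsf{ST}}\le C/M_{\mathsf{TE}}$. The constant does not depend on $\mathcal U$ or $M^*$.*

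**Remark 5:** If $1\ll M_{\mathsf{TE}}\ll M^*$, the teacher's error tends to that of the zero predictor, and the student's error tends to zero. The rescaling uses only the two dimensions. It is the reason the quadratic limit does not apply.

**Proposition 4.7** (Smoothness is not enough). *Let $L^2(\mathcal D)$ be infinite-dimensional and $\epsilon\in(0,1)$. There are a target, teachers as in Theorem 4.4(a), and a one-parameter $C^\infty$ student satisfying (A2), such that $\mathcal E_{\mathsf{ST}}(t)\ge(1-\epsilon)\mathcal E_{\mathsf{TE}}$ for all of these teachers and all $t$.*

### 4.3 TWO-LAYER STUDENTS OF ARBITRARY WIDTH

We now drop (A1) and (A2) and consider a concrete family in which the student's width is unrestricted.

**Groundtruth Model.** Let $\mathcal D$ be uniform on $\mathbb S^{d-1}$, with $d\ge2$. Let $\sigma\in C^\infty(\mathbb R)$ have no vanishing Gegenbauer coefficient. Examples are the exponential, and tanh, GELU or softplus with a generic fixed bias (Appendix C). The target is

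$$f^*(x)=\sum_{i=1}^k c_is_i^*\,\sigma(u_i^{*\top}x),$$

with $c_i>0$, $s_i^*\in\{\pm1\}$ and distinct $u_i^*\in\mathbb S^{d-1}$.

**Student Model.** With $N=M_{\mathsf{ST}}$, the student is $f(x)=\frac1N\sum_{j=1}^Ns_ja_j^2\sigma(u_j^\top x)$. Initially $a_j=1$, and the pairs $(u_j,s_j)$ are independent and uniform on $\mathbb S^{d-1}\times\{\pm1\}$. The signs stay fixed. Both layers follow the conic gradient flow

$$\dot a_j=-\tfrac N4\,\partial_{a_j}J,\qquad \dot u_j=-\tfrac{\beta N}{a_j^2}\nabla_{u_j}J,\qquad J=\tfrac12\|f-f_{\mathsf{TE}}\|^2+\tfrac{\lambda(t)}N\sum_ja_j^2. \tag{6}$$

Here $\nabla_{u_j}$ is the spherical gradient and $\lambda(t)=\lambda_0\min(1,T_*/t)$. In this subsection $\delta$ is defined as in (2), using $\mathcal G=\{\partial_u^\alpha\sigma(u^\top\cdot):|\alpha|\le3,\ u\in\mathbb S^{d-1}\}$.

**Theorem 4.8** (Width-independent student MSE). *There are positive constants $\beta,\lambda_0,T_*,C,c$, depending only on $d$, $\sigma$ and $f^*$, such that the following holds for every $M_{\mathsf{ST}}$. With probability at least $1-C\exp(-cM_{\mathsf{ST}})$ over the initialization, simultaneously for all teachers,*

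$$\mathcal E_{\mathsf{ST}}(t)\le C(1+t)^{-2}\qquad\text{whenever }(1+t)\,\delta\le c.$$

*In particular, if $\delta>0$, then $\mathcal E_{\mathsf{ST}}(T)\le C\delta^2$ at the time $T=\max(c/\delta-1,0)$.*

**Corollary 4.9.** *Stop this student at time $T$. Let the teacher be a least-squares teacher whose first-layer weights are independent and uniform on the sphere.*

*(a) If the teacher's activation is $\sigma$, then $\mathrm{PGR}\to1$ in probability as $M_{\mathsf{TE}},M_{\mathsf{ST}}\to\infty$ at arbitrary relative rates.*

*(b) If the teacher's activation is ReLU and $f^*$ is even, then (5) holds for every initialization in the event of Theorem 4.8, with $C$ independent of both widths.*

**Remark 6:** In (a), a student with $M_{\mathsf{TE}}$ neurons of each sign can represent the teacher exactly. The improvement therefore comes from the training procedure. Any upper bound on $\delta$ may replace $\delta$ in both the stopping time and the resulting error bound.

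### 4.4 PROOF SKETCH

Write $F=F(\theta)=f_\theta-f^*$ and $e=\|F\|$. Let $\mathcal Y$ be $L^2(\mathcal D)$ under (A1), and the space of bounded measurable functions under (A1′). For a continuous linear functional $\ell$ on $\mathcal Y$, put $[\ell]=\sup_{g\in\mathcal G}|\ell(g)|$.

Weak labels change the gradient by $O(\delta)$. The classical Łojasiewicz inequality bounds the clean gradient below by $c\,e^{2-\gamma}$. Comparing the two gives only $e^2\le C\delta^{2/(2-\gamma)}$, which deteriorates as the student becomes more singular and $\gamma$ decreases. We instead test the gradient in a direction along which the residual is almost exactly rescaled.

**Lemma 4.10** (A direction that rescales the residual). *There are $k_0\ge2$ and $A\ge1$ such that the following holds with $\gamma=1/k_0$. For every $\theta\in B$ there is $\xi\in\mathbb R^p$ such that, for all $\ell$,*

$$|\xi|\le Ae^\gamma,\qquad|\ell(F)|\le A[\ell]\,e,\qquad|\ell(DF\,\xi-F)|\le A[\ell]\,e^{1+\gamma}. \tag{7}$$

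*Under (A1′), this holds after removing one $\mathcal D$-null set of inputs.*

Along $\xi$, the derivative of the clean loss is about $e^2$, and the weak labels contribute only $O(\delta e)$. Progress thus continues until $e=O(\delta)$, whatever the value of $\gamma$. To make this precise, define

$$\Phi=\tfrac12\|F\|_\nu^2-\langle F,r\rangle_\nu,\qquad\delta_\nu=\sup_{g\in\mathcal G}|\langle g,r\rangle_\nu|,\qquad\zeta=\sup_{g,h\in\mathcal G}|\langle g,h\rangle_\nu-\langle g,h\rangle|.$$

Then (1) reads $\dot\theta=-\nabla\Phi$. For population training, $\delta_\nu=\delta$ and $\zeta=0$.

**Lemma 4.11** (Gradient inequality, uniform in the labels). *There is $\Phi_0>0$ such that the following holds on $B$ for every teacher, provided $\zeta\le1/(2A^2)$. First,*

$$-A^2\delta_\nu^2\le\Phi\le e^2+A^2\delta_\nu^2,\qquad e^2\le8\Phi+16A^2\delta_\nu^2. \tag{8}$$

*Second,*

$$|\nabla\Phi|\ge\frac{\Phi^{1-\gamma/2}}{8A}\qquad\text{whenever }65A^2\delta_\nu^2\le\Phi\le\Phi_0. \tag{9}$$

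## 5 CONCLUSION

For analytic students trained by gradient flow on the squared loss, the ability to learn the ground truth is enough for weak-to-strong generalization from all teachers that satisfy (4). This includes nested least-squares teachers with positive, vanishing errors. The constants in Theorem 4.1 come from resolution of singularities and are not explicit. We have made them independent of width only for the two-layer family of Section 4.3. Width-independent bounds for deep students, and students with trained ReLU layers, are not covered.

## A DEFERRED PROOFS FOR ANALYTIC STUDENTS

### A.1 PROOF OF LEMMA 4.10

The function $E(\theta)=\|F(\theta)\|^2$ is real-analytic. If $E\equiv0$, take $\xi=0$. Otherwise $E$ vanishes on no open set.

**Charts.** Apply Lemma D.1 at each zero of $E$ in $B$. Near any other point of $B$, use a translation as the chart. By properness and compactness, we obtain finitely many maps $\pi:Q\to B^+$ whose images cover $B$. Each $Q$ is a closed cube centered at $0$, and on a neighborhood of $Q$ the map $\pi$ is analytic and satisfies

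$$E(\pi(u))=\omega(u)\,u^{2\kappa},\qquad\omega>0,$$

for a multi-index $\kappa$. The exponents are even because $E\ge0$. We choose the cubes small enough that $F\circ\pi=\sum_\alpha F_\alpha u^\alpha$ converges absolutely in $\mathcal Y$ on a neighborhood of $Q$. On each cube,

$$c|u^\kappa|\le e\le C|u^\kappa|. \tag{10}$$

Put $k_0=1+\max|\kappa|$, with the maximum taken over the charts. Since $E(\theta^*)=0$, we have $k_0\ge2$.

**Factorization.** By (10), $\|F\circ\pi\|\le C|u_i|^{\kappa_i}$ for each $i$. Hence $\partial_i^j(F\circ\pi)=0$ in $L^2(\mathcal D)$ on $\{u_i=0\}$ for all $j<\kappa_i$. It follows that $F_\alpha=0$ almost everywhere unless $\alpha\ge\kappa$ coordinatewise. Under (A1′) we remove the union of these countably many null sets. Then

$$F(\pi(u))=u^\kappa a(u),$$

where $a$ is analytic with values in $\mathcal Y$.

**Bound on the factor.** If $h=u_i\tilde h$ with $\tilde h$ smooth on $Q$, then

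$$\tilde h(u)=\int_0^1\partial_ih(u_1,\dots,tu_i,\dots,u_p)\,dt,$$

so $\|\tilde h\|_{C^j(Q)}\le\|h\|_{C^{j+1}(Q)}$. Applying this $|\kappa|$ times and then using the chain rule gives

$$\|\ell\circ a\|_{C^1(Q)}\le\|\ell\circ F\circ\pi\|_{C^{k_0}(Q)}\le C\|\ell\circ F\|_{C^{k_0}(B^+)}\le C[\ell]. \tag{11}$$

In the last step, $\ell\circ F$ itself is bounded by integrating its gradient from $\theta^*$. Together, (10) and (11) give $|\ell(F)|\le C[\ell]e$.

**The direction.** Let $\theta=\pi(u)$. If $\kappa=0$, then $e\ge c$ on the chart and $\xi=0$ satisfies (7). Otherwise choose, among the indices with $\kappa_i>0$, one that minimizes $|u_i|$. Then $|u_i|\le|u^\kappa|^{1/|\kappa|}\le Ce^\gamma$. Set $\xi=(u_i/\kappa_i)\,\partial_i\pi(u)$, so that $|\xi|\le Ce^\gamma$. By the chain rule,

$$DF\,\xi=\frac{u_i}{\kappa_i}\,\partial_i\big(u^\kappa a(u)\big)=F+\frac{u_i}{\kappa_i}\,u^\kappa\,\partial_ia(u).$$

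The last inequality in (7) now follows from (10) and (11). ∎

### A.2 PROOF OF LEMMA 4.11

Apply the middle inequality of (7) to each argument of the bilinear form $\langle\cdot,\cdot\rangle_\nu-\langle\cdot,\cdot\rangle$. This gives $|\,\|F\|_\nu^2-e^2|\le A^2\zeta e^2\le e^2/2$. Also $|\langle F,r\rangle_\nu|\le A\delta_\nu e$. Therefore

$$\tfrac14e^2-A\delta_\nu e\le\Phi\le\tfrac34e^2+A\delta_\nu e, \tag{12}$$

and (8) follows from Young's inequality.

Let $K=\sup_{g\in\mathcal G}\|g\|_{\mathcal Y}$. Choose $e_0\in(0,1]$ with $2AKe_0^\gamma\le1/8$, and set $\Phi_0=e_0^2/9$. Suppose $65A^2\delta_\nu^2\le\Phi\le\Phi_0$. Then (8) gives $8A\delta_\nu\le e\le e_0$, and (12) gives $\Phi\le e^2$.

Apply (7) to the functionals $\langle F,\cdot\rangle_\nu$ and $\langle r,\cdot\rangle_\nu$, for which $[\ell]$ is at most $2Ke$ and $\delta_\nu$ respectively. We get

$$\nabla\Phi\cdot\xi=\|F\|_\nu^2+\langle F,DF\,\xi-F\rangle_\nu-\langle r,DF\,\xi\rangle_\nu\ge\tfrac12e^2-2AKe^{2+\gamma}-2A\delta_\nu e\ge\tfrac18e^2.$$

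Since $|\xi|\le Ae^\gamma$ and $\Phi\le e^2$, this proves (9). ∎

### A.3 PROOF OF THEOREM 4.1

We prove a more general statement: there is $\zeta_0>0$ such that the conclusions hold with $\delta_\nu$ in place of $\delta$ whenever $\zeta\le\zeta_0$.

Let $\rho>0$ be the distance from the closure of the clean trajectory to $\partial B$. Choose $\epsilon\in(0,\Phi_0]$ with $(16A/\gamma)\epsilon^{\gamma/2}\le\rho/3$. By (A2) there is a time $T_0$ at which the clean flow has $e^2\le\epsilon/4$.

**Initial phase.** By (7), each coordinate of $\nabla\Phi$ differs from that of the clean gradient by at most $A\zeta e+\delta_\nu$ on $B$. The clean gradient is Lipschitz on $B$. Grönwall's inequality and (8) therefore give $\delta_0>0$ and $\zeta_0\in(0,1/(2A^2)]$ with the following property. If $\delta_\nu\le\delta_0$ and $\zeta\le\zeta_0$, then $\theta(t)$ stays within $\rho/3$ of the clean flow up to time $T_0$, and $\Phi(\theta(T_0))\le\epsilon$. Assume $\delta_\nu\le\delta_0$ for now. On $[0,T_0]$, (3) holds because $e$ is bounded on $B$.

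**Descent phase.** Let $T_1$ be the first time in $[T_0,\tau]$ at which $\Phi\le65A^2\delta_\nu^2$, with $T_1=\tau$ if there is none. Since $\Phi$ is nonincreasing, (9) applies on $[T_0,T_1)$ and gives

$$-\frac d{dt}\Phi^{\gamma/2}\ge\frac{\gamma}{16A}|\dot\theta|,\qquad\frac d{dt}\Phi^{\gamma-1}\ge\frac{1-\gamma}{64A^2}.$$

By the first inequality, this part of the trajectory has length at most $\rho/3$. It thus stays at distance at least $\rho/3$ from $\partial B$. By the second, $\Phi\le C(1+t)^{-b}$ with $b=1/(1-\gamma)$. Now (8) gives (3) on $[T_0,T_1)$. If $T_1=\infty$, we are done.

**Final phase.** If $T_1<\infty$, then $T_1<\tau$, and $-A^2\delta_\nu^2\le\Phi\le65A^2\delta_\nu^2$ on $[T_1,\tau]$. Again (8) gives (3). Moreover,

$$|\theta(t)-\theta(T_1)|^2\le t\int_{T_1}^t|\dot\theta|^2\le66A^2\delta_\nu^2\,t.$$

Reaching $\partial B$ requires a displacement of at least $\rho/3$, so $\tau\ge c\delta_\nu^{-2}$.

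**Large correlation.** If $\delta_\nu>\delta_0$, then (3) holds because $e$ is bounded on $B$. By (8), the total decrease of $\Phi$ before time $\tau$ is at most $C\delta_\nu^2$. The same displacement estimate, started at time $0$, gives $\tau\ge c\delta_\nu^{-2}$.

In all cases $(1+\tau)^{-b}\le\delta_\nu^2/c$, so $\mathcal E_{\mathsf{ST}}\le C\delta_\nu^2$. ∎

### A.4 PROOF OF THEOREM 4.2

Let $\mathcal A=\{\zeta\le\zeta_0\}$. By Appendix A.3, $\mathcal E_{\mathsf{ST}}\le C\delta_\nu^2$ almost surely on $\mathcal A$. The functional $\ell(g)=\langle g,r\rangle_\nu-\langle g,r\rangle$ satisfies $\mathbb E\,\ell(g)^2\le\|g\|_\infty^2\mathcal E_{\mathsf{TE}}/n$. Lemma D.2 then gives $\mathbb E\,\delta_\nu^2\le2\delta^2+C\mathcal E_{\mathsf{TE}}/n$.

On $B^+\times B^+$, each derivative of $(\theta,\theta')\mapsto\langle f_\theta,f_{\theta'}\rangle_\nu-\langle f_\theta,f_{\theta'}\rangle$ is a centered average of $n$ independent bounded variables. The Sobolev inequality in Lemma D.2 gives $\mathbb E\,\zeta\le C/\sqrt n$. Changing one input changes $\zeta$ by at most $2K^2/n$. McDiarmid's inequality gives $\mathbb P(\mathcal A^c)\le C\exp(-cn)$. ∎

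### A.5 PROOF OF THEOREM 4.3

Condition (4) says that the unit vectors $r_M/\|r_M\|$ converge weakly to zero. Such convergence is uniform on the compact set $\mathcal G$. Hence $\delta/\|r_M\|\to0$, and Theorem 4.1 applies.

If (4) fails, there are $g\in\{\pm\phi_i\}$ and $c>0$ with $\langle r_M,g\rangle\ge c\|r_M\|$ along a subsequence. Take $f_\theta=f^*+\theta g$ and $\theta_0=\sup_M\|r_M\|$. This student satisfies (A1) and (A2), and its flow is $\dot\theta=\langle r_M,g\rangle-\theta$. Along the subsequence, $\theta(t)\ge c\|r_M\|$ for all $t$, so $\mathcal E_{\mathsf{ST}}(t)\ge c^2\mathcal E_{\mathsf{TE}}$. ∎

## B DEFERRED PROOFS FOR LEAST-SQUARES TEACHERS

### B.1 PROOF OF THEOREM 4.4

(a) Let $P_M$ project onto $\mathcal V_M$, and let $\Pi$ project onto the closure of $\bigcup_M\mathcal V_M$. This closure contains $f^*$ because the errors tend to zero. Thus $\Pi r_M=r_M$ and $P_Mr_M=0$. For every $g$,

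$$|\langle g,r_M\rangle|=|\langle(\Pi-P_M)g,r_M\rangle|\le\|(\Pi-P_M)g\|\,\|r_M\|.$$

Since $P_Mg\to\Pi g$, condition (4) holds.

(b) Let $h(\theta)=\langle f_\theta,r\rangle$. Since $Pr=0$, we have $\|h\|_{C^0(B^+)}\le\bar{\mathcal E}^{1/2}\|r\|$. Also $\|h\|_{C^m(B^+)}\le C_m\|r\|$ for every $m$. The interpolation inequality $\|h\|_{C^{k_0}}\le C_m\|h\|_{C^0}^{1-k_0/m}\|h\|_{C^m}^{k_0/m}$ gives

$$\delta^2\le C_m\,\mathcal E_{\mathsf{TE}}\,\bar{\mathcal E}^{\,1-k_0/m}.$$

Take $m\ge k_0/\epsilon$, note that $\bar{\mathcal E}\le C$, and apply Theorem 4.1. ∎

### B.2 PROOF OF THEOREM 4.5

Write $M=M_{\mathsf{TE}}$, $q=(d+2)/2$ and $X=\{u_1,\dots,u_M\}$. Let $\mathcal W$ be the space of even plus linear functions in $L^2(\mathcal D)$, with projection $\Pi$. It contains $f^*$ and all ReLU features, so it contains $r$.

Define the self-adjoint operator $(\mathcal Tg)(u)=\mathbb E_x[\max(u^\top x,0)g(x)]$. By Lemma D.3, $\mathcal T$ is an isomorphism from $\mathcal W\cap H^m$ onto $\mathcal W\cap H^{m+q}$ for every $m\ge0$, where $H^m$ denotes the Sobolev space on the sphere.

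**Upper bound on $\delta$.** The set $\mathcal G$ is bounded in $H^{q+d}$. So for $g\in\mathcal G$ we can write $\Pi g=\mathcal Tw_g$ with $\|w_g\|_\infty\le C\|w_g\|_{H^d}\le C$. The function $\mathcal Tr$ vanishes on $X$, because $r$ is orthogonal to the teacher's features. By Lemma D.4,

$$|\langle g,r\rangle|=|\langle w_g,\mathcal Tr\rangle|\le C\|\mathcal Tr\|_{L^1}\le CY^{1/2}\|r\|,\qquad Y=\int\operatorname{dist}(u,X)^{2q}\,d\mathcal D(u).$$

For each $u$ we have $\mathbb P(\operatorname{dist}(u,X)>t)\le\exp(-cMt^{d-1})$. Integrating this tail gives

$$\delta^2\le CY\mathcal E_{\mathsf{TE}},\qquad\mathbb EY\le CM^{-2q/(d-1)}. \tag{13}$$

**Lower bound on $\mathcal E_{\mathsf{TE}}$.** Since $f^*$ is smooth, $f^*=\mathcal Tw^*$ with $w^*$ continuous. The even part of $w^*$ is nonzero. It therefore has constant sign and modulus at least $c$ on a small cap disjoint from its antipode.

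In a chart of this cap, place $4M$ disjoint open cubes of side $h=cM^{-1/(d-1)}$. At least $2M$ of them contain no point of $X\cup(-X)$. Put a rescaled copy of a fixed nonnegative smooth bump of height one in each of these, and extend the sum evenly to a function $\psi$. Then $\psi$ vanishes on $X$ and $|\langle\psi,w^*\rangle|\ge c$. Also $\|\psi\|_{H^m}\le C_mh^{-m}$ for integers $m$, and hence for $m=q$ by interpolation.

Write $\psi=\mathcal Tg$ with $\|g\|\le Ch^{-q}$. Since $\psi$ vanishes on $X$, the function $g$ is orthogonal to every teacher feature. Thus $|\langle g,r\rangle|=|\langle g,f^*\rangle|=|\langle\psi,w^*\rangle|\ge c$. For every $X$, we conclude that

$$\mathcal E_{\mathsf{TE}}\ge cM^{-2q/(d-1)}. \tag{14}$$

Theorem 4.1, (13) and (14) give (5).

**Stationary points.** Stationarity under rescaling of the output layer gives $\langle f^*+F,F-r\rangle=0$. Since $\langle f^*,r\rangle=-\|r\|^2$, this reads $\|r\|^2+\|F\|^2=\langle F,r-f^*\rangle$. Using $\|r\|\le\|f^*\|$, we get $\|r\|^2\le2\|f^*\|\|F\|$. ∎

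### B.3 PROOF OF THEOREM 4.6

By rotation invariance, $Pf^*=Zf^*+\sqrt{Z(1-Z)}\,z$. Here $Z$ has the Beta law with parameters $M_{\mathsf{TE}}/2$ and $(M^*-M_{\mathsf{TE}})/2$. The vector $z$ is independent of $Z$ and uniform on the unit sphere of $\mathcal U\cap(f^*)^\perp$. We have $\mathbb EZ=L$ and $\operatorname{Var}Z\le2L/M^*$. Since $\mathcal E_{\mathsf{TE}}=1-Z$, the first claim follows.

The rescaled labels have residual $\tilde r=Pf^*/L-f^*$. For every $g$,

$$\mathbb E\langle g,\tilde r\rangle^2\le\frac{\|g\|^2}{L^2}\max\Big(\operatorname{Var}Z,\ \frac{\mathbb E[Z(1-Z)]}{M^*-1}\Big)\le\frac{2\|g\|^2}{M_{\mathsf{TE}}}.$$

Lemma D.2 and Theorem 4.1 give $\mathbb E\,\mathcal E_{\mathsf{ST}}\le C/M_{\mathsf{TE}}$. ∎

### B.4 PROOF OF PROPOSITION 4.7

Let $(\phi_i)_{i\ge1}$ be orthonormal, and put $c_i=(1-\epsilon)^{i/2}$. Take $f^*=\sum_ic_i\phi_i$ and $\mathcal V_M=\operatorname{span}(\phi_1,\dots,\phi_M)$. Let $\chi_i$ be affine rescalings of one smooth step function, with $\chi_i=0$ on $(-\infty,\frac1{i+2}]$, $\chi_i=1$ on $[\frac1i,\infty)$, and $\chi_i'>0$ in between. Define

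$$f_\theta=\sum_ic_i(1-\chi_i(\theta))\phi_i,\qquad\theta_0=\tfrac12.$$

This map is $C^\infty$, because $|\chi_i^{(m)}|\le C_mi^{2m}$ and $c_i$ decays geometrically. The clean flow has $\dot\theta=-\sum_ic_i^2\chi_i\chi_i'$, which is negative on $(0,1)$ and zero at $0$. It converges to $0$, and $f_0=f^*$. So (A2) holds.

With the $M$-th teacher,

$$\dot\theta=-\sum_{i\le M}c_i^2\chi_i\chi_i'+\sum_{i>M}c_i^2(1-\chi_i)\chi_i'.$$

This is positive at $\theta=1/(M+2)$, so $\theta(t)\ge1/(M+2)$ for all $t$. Hence $\mathcal E_{\mathsf{ST}}(t)\ge\sum_{i\ge M+2}c_i^2=(1-\epsilon)\mathcal E_{\mathsf{TE}}$. ∎

## C DEFERRED PROOFS FOR WIDE TWO-LAYER STUDENTS

**Examples of activations.** By Rodrigues' formula, the $l$-th Gegenbauer coefficient of $\sigma$ is a nonzero multiple of $\int_{-1}^1\sigma^{(l)}(t)(1-t^2)^{l+(d-3)/2}dt$. This is positive for the exponential. For tanh, GELU or softplus with a bias, it is an analytic function of the bias. Its second derivative is the convolution of a nonzero Schwartz function with a nonzero compactly supported kernel, which is not identically zero by Fourier transformation. So all but countably many biases are admissible.

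### C.1 PROOF OF THEOREM 4.8

In this proof, constants depend only on $d$, $\sigma$ and $f^*$.

Let $\Omega=\mathbb S^{d-1}\times\{\pm1\}$, and for $z=(u,s)$ put $\sigma_z=s\,\sigma(u^\top\cdot)$. With $m_j=a_j^2/N$, let $\mu$ be the measure with mass $m_j$ at $z_j=(u_j,s_j)$. Let $\mu^*$ have mass $c_i$ at $z_i^*=(u_i^*,s_i^*)$. Define

$$F=\int\sigma_z\,d(\mu-\mu^*),\qquad e=\|F\|,\qquad X=\mu(\Omega)-\mu^*(\Omega),$$

$$G(\mu)=\tfrac12e^2-\langle F,r\rangle+\lambda X,\qquad V(z)=\langle\sigma_z,F-r\rangle+\lambda.$$

The function $G$ is convex in $\mu$, with first variation $V$. The flow (6) becomes $\dot m_j=-m_jV(z_j)$ and $\dot z_j=-\beta\nabla V(z_j)$. It exists for all time, since $J$ is nonincreasing and so $V$ stays bounded. Along the flow,

$$\dot G=-\int\big(V^2+\beta|\nabla V|^2\big)d\mu+\dot\lambda X. \tag{15}$$

**Step 1: a dual certificate.** By the Funk–Hecke formula, every polynomial on the sphere has the form $u\mapsto\langle\sigma(u^\top\cdot),h\rangle$ for some $h\in L^2(\mathcal D)$. Polynomials can take arbitrary values and gradients at finitely many distinct points. Hence the functions $\sigma_{z_i^*}$ and their tangential first derivatives are linearly independent.

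There is also a polynomial $\eta_0$ with

$$\eta_0(u_i^*)=s_i^*,\qquad|\eta_0(u)|\le1-c\min_i|u-u_i^*|^2.$$

To construct it, start from a smooth function with these properties and approximate it in $C^2$ by a polynomial. Then restore the values and gradients at the $u_i^*$ by a small polynomial correction. The total change is at most an arbitrarily small multiple of $\min_i|u-u_i^*|^2$.

Put $\eta(z)=s\,\eta_0(u)=\langle\sigma_z,h\rangle$. Fix $\rho_0\in(0,1)$ such that the geodesic balls of radius $\rho_0$ about the $u_i^*$ are disjoint. Let $\varrho(z)$ be the distance from $z$ to the nearest $z_i^*$ of the same sign, capped at $\rho_0$. Then $1-\eta\ge c\varrho^2$ on $\Omega$. Setting $W=\int(1-\eta)d\mu$, we get

$$\int\varrho^2d\mu\le CW,\qquad X=W+\langle F,h\rangle. \tag{16}$$

**Step 2: $G$ controls the error.** For $\rho\le\rho_0$, let $N_i$ be the ball of radius $\rho$ about $z_i^*$, with normal coordinates $y$. Put $\Delta_i=\mu(N_i)-c_i$ and $v_i=\int_{N_i}y\,d\mu$. By (16), the complement $N_0$ of these balls has mass at most $CW/\rho^2$. Taylor's formula gives, for every $w\in L^2(\mathcal D)$,

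$$\Big|\Big\langle F-\sum_i\big(\Delta_i\sigma_{z_i^*}+v_i\cdot\nabla\sigma_{z_i^*}\big),w\Big\rangle\Big|\le C_\rho W\sup_{g\in\mathcal G}|\langle g,w\rangle|.$$

Taking the supremum over unit vectors $w$ and using linear independence yields

$$\sum_i(|\Delta_i|+|v_i|)\le C_\rho(e+W). \tag{17}$$

Taking $w=r$ and $\rho=\rho_0$ then gives $|\langle F,r\rangle|\le C_1\delta(e+W)$.

From now on we consider only times at which $\lambda(t)\ge2C_1\delta$. At such times, (16) gives

$$G\ge\tfrac12e^2+\tfrac12\lambda W-C\lambda e. \tag{18}$$

In particular,

$$G\le\lambda^2\quad\Longrightarrow\quad e+W+|X|\le C\lambda. \tag{19}$$

**Step 3: a gradient inequality.** Let $I=\int(V^2+|\nabla V|^2)d\mu$. We claim that there are $\lambda_0\in(0,1]$ and $c_0>0$ such that

$$G=\lambda^2\ \text{ and }\ \lambda\le\lambda_0\quad\Longrightarrow\quad I\ge c_0\lambda^3. \tag{20}$$

Suppose $G=\lambda^2$. By (19), $\|V\|_{C^3}\le C\lambda$. The trapezoid rule gives, on $N_i$,

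$$V(y)=V(0)+\tfrac12\big(\partial V(0)+\partial V(y)\big)\cdot y+O(\lambda|y|^3).$$

Since $\int V\,d(\mu-\mu^*)=G+\frac12e^2\ge\lambda^2$, it follows that

$$\lambda^2\le\sum_{i=1}^k\Big(|\Delta_i||V(z_i^*)|+|v_i||\nabla V(z_i^*)|+\int_{N_i}|\nabla V|\,\varrho\,d\mu\Big)+\int_{N_0}|V|\,d\mu+C\lambda\rho W.$$

The last constant does not depend on $\rho$, and $W\le C\lambda$. Fix $\rho$ so that the last term is at most $\lambda^2/4$. By Cauchy–Schwarz and (16), the integrals sum to at most $C\sqrt{IW}\le C\sqrt{I\lambda}$.

By (17) and (19), $|\Delta_i|+|v_i|\le C\lambda$. So $\mu(N_i)\ge c_i/2$ if $\lambda_0$ is small. Averaging the inequality

$$|V(z_i^*)|+|\nabla V(z_i^*)|\le|V(z)|+|\nabla V(z)|+C\lambda\varrho(z)$$

over $N_i$ with respect to $\mu$ bounds its left side by $C(\sqrt I+\lambda^{3/2})$. Altogether,

$$\tfrac34\lambda^2\le C\big(\sqrt{I\lambda}+\lambda^{5/2}\big).$$

Decreasing $\lambda_0$ proves (20).

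**Step 4: reaching $G<\lambda^2$.** While $\lambda=\lambda_0$, $G$ is nonincreasing. Initially $\mu$ has mass one, so $G\le C$. By (18), $e\le C$, and hence $|\nabla V|\le C$. Each neuron therefore moves a distance at most $C\beta t$.

For $\epsilon\in(0,\rho_0)$, let $S_i$ be the set of neurons of sign $s_i^*$ that start within distance $\epsilon$ of $u_i^*$. By Chernoff's bound there is $p_\epsilon>0$ such that $|S_i|\ge p_\epsilon N$ for all $i$, with probability at least $1-k\exp(-c_\epsilon N)$. This event does not involve the teacher, and we work on it.

Put $\tilde m_j=c_i/|S_i|$ for $j\in S_i$, and $\tilde m_j=0$ for all other $j$. Let $\tilde\mu_t$ have mass $\tilde m_j$ at $z_j(t)$. The relative entropy

$$H(t)=\sum_j\Big(\tilde m_j\log\frac{\tilde m_j}{m_j(t)}-\tilde m_j+m_j(t)\Big)\ge0$$

satisfies $H(0)\le H_0:=1+\sum_ic_i|\log(c_i/p_\epsilon)|$. By convexity of $G$,

$$\dot H=\int V\,d(\tilde\mu_t-\mu_t)\le G(\tilde\mu_t)-G(\mu_t).$$

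As long as no neuron has moved more than $\epsilon$, the measure $\tilde\mu_t$ places mass $c_i$ within $2\epsilon$ of each $z_i^*$ and has no other mass. Then $G(\tilde\mu_t)\le C\epsilon$.

Choose $\epsilon$ so that this bound is at most $\lambda_0^2/4$. Next set $T_0=4H_0/\lambda_0^2$. Finally choose $\beta\le1$ so that no neuron moves more than $\epsilon$ by time $T_0$. If $T_*\ge T_0$, integration and monotonicity of $G$ give

$$G(\mu_{T_0})\le\frac1{T_0}\int_0^{T_0}G(\mu_t)\,dt\le\frac{H_0}{T_0}+\frac{\lambda_0^2}4=\frac{\lambda_0^2}2.$$

**Step 5: keeping $G<\lambda^2$.** The schedule satisfies $|\dot\lambda|\le\lambda^2/(\lambda_0T_*)$, with one-sided derivatives at $T_*$. At any time with $G=\lambda^2$, (15), (19) and (20) give

$$\frac d{dt}(G-\lambda^2)\le-\beta c_0\lambda^3+\frac{C\lambda^3}{\lambda_0T_*}.$$

Fix $T_*\ge T_0$ so large that the right side is negative. Then $G<\lambda^2$ at all times $t\ge T_0$ with $\lambda(t)\ge2C_1\delta$. By (19), $e\le C\lambda(t)\le C/(1+t)$ at these times. The same bound holds on $[0,T_0]$, where $e\le C$.

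Since $\lambda(t)\ge\lambda_0/(1+t)$, the restriction $\lambda(t)\ge2C_1\delta$ holds whenever $(1+t)\delta\le c:=\lambda_0/(2C_1)$. This proves the first claim, and the bound at time $T$ when $\delta\le c$. If $\delta>c$, then $T=0$ and $\mathcal E_{\mathsf{ST}}(0)\le C\le C'\delta^2$. ∎

### C.2 PROOF OF COROLLARY 4.9

(a) Almost surely, the teacher's weights are distinct, avoid the $u_i^*$, and become dense in the sphere. Neurons at distinct points are linearly independent, by the argument of Step 1. Hence $0<\mathcal E_{\mathsf{TE}}\to0$, and (4) holds by Appendix B.1. Since $\mathcal G$ is compact, $\delta^2/\mathcal E_{\mathsf{TE}}\to0$. Theorem 4.8 completes the proof.

(b) The target is smooth, even and nonzero, and $\mathcal G$ is bounded in every $H^m$. So (13) and (14) hold. Combine them with Theorem 4.8. ∎

## D AUXILIARY LEMMAS

**Lemma D.1** (Hironaka's resolution theorem; see Atiyah, 1970, and Watanabe, 2009, Theorem 2.3). *Let $E$ be real-analytic near $\bar\theta\in\mathbb R^p$ and not identically zero there, with $E(\bar\theta)=0$. There are an arbitrarily small open neighborhood $O$ of $\bar\theta$, a $p$-dimensional real-analytic manifold $U$, and a proper analytic map $\pi:U\to O$ that is an isomorphism over $O\setminus E^{-1}(0)$. Each point of $U$ is the origin of analytic coordinates in which $E\circ\pi$ is a monomial times a nonvanishing analytic function.*

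The map $\pi$ is onto, because its image is closed and dense in $O$.

**Lemma D.2** (Sobolev embedding). *Let $\mathcal K\subset\mathbb R^m$ be a closed ball or a product of two closed balls. Every smooth $h$ satisfies $\sup_{\mathcal K}h^2\le C\sum_{|\alpha|\le m}\int_{\mathcal K}(\partial^\alpha h)^2$. Consequently, if a random continuous linear functional satisfies $\mathbb E\,\ell(g)^2\le v\|g\|_{\mathcal Y}^2$ for all $g$, then $\mathbb E\,[\ell]^2\le Cv$ for the set $\mathcal G$ in (2).*

The second statement follows by applying the first to each function $\theta\mapsto\ell(\partial^\alpha f_\theta)$ on $B^+$ and taking expectations.

**Lemma D.3** (Bach, 2017, Appendix D). *The operator $\mathcal T$ multiplies spherical harmonics of degree $l$ on $\mathbb S^{d-1}$ by a scalar $t_l$. For odd $l\ge3$, $t_l=0$. For all other $l$,*

$$c(1+l)^{-(d+2)/2}\le|t_l|\le C(1+l)^{-(d+2)/2}.$$

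**Lemma D.4** (Krieg & Sonnleitner, 2022, Theorem 1). *Let $q>(d-1)/2$, and let $X\subset\mathbb S^{d-1}$ be finite and nonempty. Every $\psi\in H^q$ that vanishes on $X$ satisfies*

$$\|\psi\|_{L^1}\le C\,\|\operatorname{dist}(\cdot,X)\|_{L^{2q}}^{q}\,\|\psi\|_{H^q},$$

*where $C$ does not depend on $X$.*

Their theorem gives this bound for the worst-case error of optimal $L^1$ recovery in $H^q$ from samples on $X$. The form above follows because $\psi$ and $-\psi$ have the same samples.
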